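# Sharp Distribution-Free Bounds for the Resubstitution Error Estimate with Many Classes or Prototypes

Claude

*Autonomous unpublished manuscript*

*Abstract*—**A distribution-free inequality is proved for the resubstitution estimate. It covers linear discrimination rules with $k$ classes and $m$ features, and nearest neighbor rules with $k$ freely placed prototypes in $\mathbb R^m$. As $k\to\infty$, it gives the worst-case deviation of the estimate up to a factor $1+o(1)$, uniformly in $m\ge4$ and in the sample size $n$. If also $n/(mk\log k)\to\infty$, the worst-case mean square error is asymptotic to $\lfloor(m-1)/2\rfloor\,k\log k/(2n)$.**

## I. Introduction

Let $(X,\theta)$ take values in $\mathbb R^d\times\{1,\dots,M\}$, and let $D_n=((X_1,\theta_1),\dots,(X_n,\theta_n))$ consist of $n$ further independent copies of it. A discrimination rule guesses $\theta$ by $\hat\theta=g(X,D_n)$. Its conditional probability of error and the resubstitution estimate of that probability are

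$$L_n=P\{\hat\theta\ne\theta\mid D_n\},\qquad \hat L_n=\frac1n\sum_{i=1}^n I_{\{g(X_i,D_n)\ne\theta_i\}}.$$

Devroye and Wagner [1] showed that every linear rule with $m$ fixed features satisfies

$$P\{|\hat L_n-L_n|\ge\epsilon\}\le4(4n/M)^{mM(M-1)}e^{-n\epsilon^2/8},\tag{1}$$

and they gave a similar inequality for condensed nearest neighbor rules.

The order of the worst-case deviation has since been determined. With $k$ classes or prototypes, the relevant Vapnik–Chervonenkis dimension is $O(mk\log k)$; see Daniely and Shalev-Shwartz [2] and Anthony [3]. For $m\ge4$ this order is attained, by a theorem of Csikós, Mustafa, and Kupavskii [4]. General inequalities such as those of Talagrand [5] then give a deviation of order $\sqrt{mk\log k/n}$. These results leave a constant factor undetermined.

Here we strengthen (1), and we show that the new inequality gives the exact constant when $k\to\infty$ and $m\ge4$. We do so for

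1) linear discrimination rules;
2) condensed nearest neighbor rules.

Each class or prototype turns out to contribute $\lfloor(m-1)/2\rfloor\log k$ to the exponent, which is less than half of what a count of its parameters suggests.

## II. Results

Fix real functions $\phi_1,\dots,\phi_m$ on $\mathbb R^d$. A *rule with $k$ weight vectors* computes from $D_n$, in any measurable way, vectors $\omega_1,\dots,\omega_k\in\mathbb R^{m+1}$ and labels $\xi_1,\dots,\xi_k$. It decides $\hat\theta=\xi_i$, where $i$ is the first index maximizing

$$\omega_{i0}+\sum_{j=1}^m\omega_{ij}\phi_j(X).$$

The linear rules in (1) have $k=M$ and $\xi_i=i$. They are called *ordinary* if $m=d$ and the $\phi_j$ are the coordinates. A nearest neighbor rule with at most $k$ prototypes is also a rule with $k$ weight vectors, with $m=d$. The prototypes may depend on $D_n$ in any way and need not be sample points.

Logarithms are natural. Put

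$$\kappa=\left\lfloor\frac{m-1}2\right\rfloor,\qquad H=\kappa k\log k,$$

$$\mathrm{kl}(q,p)=q\log\frac qp+(1-q)\log\frac{1-q}{1-p},\qquad J(\epsilon)=\inf_{0<p<1-\epsilon}\mathrm{kl}(p+\epsilon,p).$$

Thus $J(\epsilon)$ is the best distribution-free exponent for a single rule that ignores the data. It is convex, increases from $0$ to $\infty$ on $[0,1)$, and satisfies

$$2\epsilon^2\le J(\epsilon)\le2\epsilon^2/(1-\epsilon).\tag{2}$$

The left inequality is Pinsker's. For the right one, take $p=(1-\epsilon)/2$.

*Theorem 1:* There is an absolute constant $C$ such that, for all $m,n\ge1$, $k\ge2$, and $0<\epsilon<1$, every distribution and every rule with $k$ weight vectors satisfy

$$P\{|\hat L_n-L_n|\ge\epsilon\}\le k^{\kappa k}\left[\frac{2+\log k}{1-\epsilon}\left(1+\frac{n\epsilon^2}{mk}\right)\right]^{Cmk}e^{-nJ(\epsilon)}.\tag{3}$$

The divisor $1-\epsilon$ may be omitted if $J(\epsilon)$ is replaced by $2\epsilon^2$.

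The first and last factors of (3) cancel at the number $\epsilon_n=\epsilon_n(m,k)$ defined by

$$nJ(\epsilon_n)=H.$$

This deviation actually occurs. In the next two theorems, "sup" is taken over all distributions and over either of the following families:

1) the ordinary linear rules in $\mathbb R^m$ with $M=k$ classes;
2) the nearest neighbor rules in $\mathbb R^m$ with at most $k$ prototypes, for any given $M\ge2$.

*Theorem 2:* As $k\to\infty$, uniformly in $m\ge4$ and $n\ge1$,

$$\sup E|\hat L_n-L_n|\sim\epsilon_n,\qquad\sup E(\hat L_n-L_n)^2\sim\epsilon_n^2.$$

In particular, if also $n/(mk\log k)\to\infty$, then

$$\sup E(\hat L_n-L_n)^2\sim\left\lfloor\frac{m-1}2\right\rfloor\frac{k\log k}{2n}.\tag{4}$$

Consequently, the sample size needed for a given accuracy has a sharp threshold.

*Theorem 3:* Fix $\epsilon,\gamma\in(0,1)$. As $k\to\infty$, uniformly in $m\ge4$,

$$\sup P\{|\hat L_n-L_n|\ge\epsilon\}\to\begin{cases}0,&\text{if }n\ge(1+\gamma)H/J(\epsilon),\\[2pt]1,&\text{if }n\le(1-\gamma)H/J(\epsilon).\end{cases}$$

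## III. Discussion

The usual way to count the behaviors of a rule on a sample is to count all sign patterns in its parameter space, as in [3]. For linear rules this would put $m+1$ in place of $\kappa$ in (3). The saving here comes from comparing the $k$ discriminant functions with a small random subset of them. At a typical sample point, few functions exceed the maximum over the subset. Only patterns with few plus signs then have to be counted, and their number is governed by half the dimension.

On the other side, Kalmanovich and Kontorovich [6] give an explicit form of the construction in [4]. When $k$ is a power of two, it shatters $v=\lfloor m/4\rfloor(k/2)\log_2k$ points with $k$ half-spaces. As $n\to\infty$, the uniform distribution on these points gives a mean square deviation of about $v/(2\pi n)$, or roughly $mk\log k/(35n)$ for large $m$. By (4), the true value is about $mk\log k/(4n)$.

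The nested intervals in our lower bound descend from the rectangles of Pach and Tardos [7], which underlie [4] and [6]. We replace shattering by an information-theoretic argument in which sample points act as group tests. The use of sliding windows to let successive decoding reach capacity is the idea of spatial coupling; see [8] for group testing. For the relation between decoding at capacity and closeness of a planted model to its null model, see [9]. The passage from the planted model to the null model uses Marton's transportation method [10].

The results have the following limits.

- We have not optimized $C$. For $m\ge4$ and $\epsilon=\epsilon_n$ bounded away from one, the logarithm of the middle factor of (3) is of order $H\log\log k/\log k$. The gain is therefore an asymptotic one.
- For fixed $m$ and $k$, we do not claim that the power of $n\epsilon^2$ in (3) is the best possible.
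- Theorem 1 holds for $m\le3$, but we prove no matching lower bound there.
- The extremal rule is built for the extremal distribution. It limits inequalities which, like (1), allow every method of choosing the weights. A particular method may behave better.

## IV. Proofs

We write $[k]=\{1,\dots,k\}$, $r=m+1$, and $\ell=2+\log k$. The letter $C$ denotes absolute constants. Three standard facts will be used.

1) The moment generating function of a sum drawn without replacement is at most that of the sum drawn with replacement (Hoeffding [11]).
2) If $F$ is a function of independent variables $W_\sigma$, and $F_\sigma$ is a function of those other than $W_\sigma$, then $\operatorname{Var}F\le\sum_\sigma E(F-F_\sigma)^2$ (the Efron–Stein inequality [12]).
3) Let $P_0$ be a product distribution on $N$ coordinates, and let $Z$ change by at most one when one coordinate is changed. Then $E_{P_1}Z\le E_{P_0}Z+\sqrt{N\,\mathrm{KL}(P_1\|P_0)/2}$ for every $P_1$, where KL is relative entropy [10], [12].

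Each choice of weights and labels determines the set of pairs $(x,\theta)$ on which the decision is correct. Let $\mathcal A$ be the class of these sets, and let $s(N)$ be the largest number of traces of $\mathcal A$ on $N$ points. We first bound $s(N)$. The following lemma adapts Seidel's proof of the asymptotic upper bound theorem [13] and the sampling argument of Clarkson and Shor [14] to variables arranged in blocks.

*Lemma 1:* Let $1\le\rho<k$ and $S\ge rk$. Consider at most $kS$ affine functions of

$$(z_0,z_1,\dots,z_{k-\rho})\in\mathbb R^{r\rho}\times(\mathbb R^r)^{k-\rho},$$

each involving only $z_0$ and at most one other block. The number of their sign vectors with no zeros and at most $S$ plus signs is at most $k^\Gamma(CS/(rk))^{rk}$, where

$$\Gamma=\min\{rk/2,\ \lfloor r/2\rfloor k+r(r+1)\rho\}.$$

*Proof:* Choose a point realizing each sign vector. Append the $rk$ functions "coordinate minus a large constant," which are negative at all the chosen points. Perturb the constant terms so that the chosen points keep their signs and any functions with a common zero have independent gradients. Every cell of the arrangement now has a vertex, and each vertex touches $2^{rk}$ cells. It suffices to count the vertices at which at most $S$ functions are positive.

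Keep each function independently with probability $p=rk/(2S)$. Let $\Pi$ be the polyhedron on which all kept functions are nonpositive. Each vertex being counted is a vertex of $\Pi$ with probability at least

$$p^{rk}(1-p)^S\ge(p/e)^{rk}.\tag{5}$$

Consider a vertex of a polyhedron in $\mathbb R^a$ at which exactly $a$ constraints are tight. Expand a fixed generic vector $c$ in their gradients. For one choice of sign, $\pm c$ has at most $\lfloor a/2\rfloor$ negative coefficients, and its other coefficients are positive. Record that sign and the constraints with negative coefficients. The record determines the vertex, which is the unique maximizer of $\langle\pm c,\cdot\rangle$ on the face where the recorded constraints are tight. In particular, a vertex of $\Pi$ is determined by a sign and at most $rk/2$ kept functions.

There is a second way to record a vertex of $\Pi$. Assign each function to its block $j\ge1$, using block $1$ if it involves only $z_0$. The tight functions of block $j$ have rank $r$ in $z_j$. Call the block *exceptional* if there are more than $r$ of them.

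If $a$ blocks are exceptional, then $a\le r\rho$, and these blocks have exactly $r\rho+ra\le r(r+1)\rho$ tight functions. These functions are independent, so they determine $z_0$ and the exceptional blocks. Record them all. With $z_0$ known, apply the preceding paragraph to each other block, in dimension $r$. For each block, also record its sign or the fact that it is exceptional.

Using the better of the two methods, a vertex of $\Pi$ is determined by at most $\Gamma$ kept functions and one of $3^k$ strings. There are at most $2kS$ functions in all. Hence the expected number of vertices of $\Pi$ is at most

$$3^k\sum_{i\le\Gamma}\frac{(2kSp)^i}{i!}\le3^kk^\Gamma e^{rk}.$$

Dividing by (5) proves the lemma. ∎

*Lemma 2:* For $N\ge rk$,

$$s(N)\le k^{\kappa k}\left(\frac{C\ell^2N}{rk}\right)^{5rk}.\tag{6}$$

*Proof:* Fix $N$ feature vectors in $\mathbb R^m$, and put $y=\ell^2N/(rk)$. We first count the maps $[N]\to[k]$ that give the maximizing index among affine functions $f_1,\dots,f_k$. Subtracting $j\eta$ from $f_j$, for small $\eta>0$, removes all ties and preserves the map.

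Let $\rho=\lceil k/\ell^2\rceil$, so that $\rho<k$ and $\rho\le5k/\ell^2$. Choose a uniformly random set $R\subset[k]$ of size $\rho$. Let $B_a$ be the set of $j$ for which $f_j$ exceeds $\max_{i\in R}f_i$ at the $a$th point. Then $P\{|B_a|\ge t\}\le(1-\ell^{-2})^t$, so $E|B_a|^2\le2\ell^4$. Some $R$ therefore satisfies

$$\sum_a|B_a|^2\le2N\ell^4,\qquad\text{and hence}\qquad\sum_a|B_a|\le2N\ell^2.$$

We specify the map in four steps. Recall that at most $u$ affine functions of $v\le u$ variables have at most $(eu/v)^v$ sign vectors without zeros.

1) There are at most $2^k$ choices of $R$.
2) The maximizing index within $R$ is determined at every point by at most $N\rho^2$ comparisons in $r\rho$ variables. This gives at most $(ek^2y)^{r\rho}\le(Cy)^{rk}$ choices.
3) Given these indices, the sets $B_a$ form a sign vector as in Lemma 1, with $z_0=(f_i)_{i\in R}$ and $S=2N\ell^2$. Here
$$\Gamma-(\kappa+1)k\le\min\{k/2,\ 10r^2k/\ell^2\}\le3rk/\ell.$$
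There are thus at most $k^{(\kappa+1)k}(Cy)^{rk}$ choices.
4) The maximizing indices within the nonempty sets $B_a$ are determined by at most $N\ell^4$ comparisons in $rk$ variables. This gives at most $(ey^2)^{rk}$ choices.

Altogether there are at most $k^{(\kappa+1)k}(Cy)^{4rk}$ maps.

Now forget the indices and keep only the partition of the points. A partition with $i\ge2$ nonempty parts arises from $i!$ different maps realized by $i$ functions. The number of such partitions is therefore at most $i^{\kappa i}(C\ell^2N/(ri))^{4ri}$. This expression increases with $i\le k$, so there are at most $k^{\kappa k}(Cy)^{4rk}$ partitions in all.

Finally, as the label of a part with $N_j$ points varies, its correctly classified subset takes at most $1+N_j$ values. Since $\prod_j(1+N_j)\le(1+N/k)^k\le(Cy)^{rk}$, (6) follows. ∎

### Proof of Theorem 1

We combine a long auxiliary sample, as in Devroye [15], with Dudley's packing and chaining arguments [16]. Write $\Delta=|\hat L_n-L_n|$. For $\lambda\ge0$, with $B_p$ a Bernoulli variable of mean $p$, let

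$$\psi(\lambda)=\sup_p\log Ee^{\lambda(B_p-p)}=\sup_{0\le t<1}\{\lambda t-J(t)\}.$$

The equality follows from $\log Ee^{\lambda B_p}=\max_q\{\lambda q-\mathrm{kl}(q,p)\}$. Each function in the first supremum has derivative at most $\lambda/4$, so

$$\psi(\lambda')-\psi(\lambda)\le(\lambda'^2-\lambda^2)/8,\qquad\lambda'\ge\lambda.\tag{7}$$

Fix an integer $K\ge2$. Put $w_0=1-1/K$ and $w_i=2^{-i}/K$ for $i\ge1$. Extend $D_n$ to $Kn$ independent observations. Let $\nu_n$ and $\mu$ be the empirical measures of the original and extended samples, and put $G(A)=n(\nu_n(A)-\mu(A))$. Jensen's inequality, applied to the added observations, gives

$$Ee^{\lambda n\Delta}\le E\exp\Big(\frac\lambda{w_0}\sup_{A\in\mathcal A}|G(A)|\Big).$$

Condition on $\mu$. Then $D_n$ is drawn without replacement from the extended sample.

Let $N_i=4^irk\lceil K\ell\rceil^4$. Let $h_i$ be the logarithm of the right side of (6) at $N_i$, and put $\delta_i=2h_i/N_i$. Since $h_i=h_0+5rki\log4$, we have

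$$\sum_{i\ge0}w_ih_i\le H+Crk\log(K\ell),\qquad\sum_{i\ge1}2^i\delta_{i-1}\le C/K^3.\tag{8}$$

Choose a maximal family $\mathcal N_i$ of traces on the extended sample such that $\mu(A\triangle A')>\delta_i$ for any two of its members. Then $|\mathcal N_i|\le e^{h_i}$. Otherwise, take $s+1$ members, where $s=\lfloor e^{h_i}\rfloor$. The probability that $N_i$ independent draws from $\mu$ fail to distinguish them all is less than $s^2e^{-\delta_iN_i}\le1$, which contradicts (6).

For large $i$, the family $\mathcal N_i$ contains every trace. Give each $A\in\mathcal N_i$, $i\ge1$, a parent $A'\in\mathcal N_{i-1}$ within distance $\delta_{i-1}$. Then $\sup|G|$ is at most a finite sum $G_0+G_1+\cdots$, where

$$G_0=\max_{A\in\mathcal N_0}|G(A)|,\qquad G_i=\max_{A\in\mathcal N_i}|G(A)-G(A')|.$$

Suppose that a set $B$ contains $a$ of the $Kn$ observations. Fact 1 and the symmetry of the hypergeometric distribution give $Ee^{tG(B)}\le e^{t^2a/8}$ for real $t$. Apply this to $A\setminus A'$ and $A'\setminus A$ with the Cauchy–Schwarz inequality, and apply fact 1 directly to the members of $\mathcal N_0$. For $t\ge0$ and $i\ge1$ we obtain

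$$Ee^{tG_i}\le2\exp(h_i+t^2Kn\delta_{i-1}/4),\qquad Ee^{tG_0}\le2\exp(h_0+n\psi(t)).$$

Hölder's inequality with exponents $1/w_i$, followed by (7) and (8), gives

$$\begin{aligned}\log Ee^{\lambda n\Delta}&\le\log2+\sum_{i\ge0}w_ih_i+n\psi(\lambda/w_0^2)+n\lambda^2K^2\sum_{i\ge1}2^i\delta_{i-1}\\&\le H+Crk\log(K\ell)+n\psi(\lambda)+Cn\lambda^2/K.\end{aligned}$$

Take $K=2+\lceil n\lambda^2/(rk)\rceil$, and let $\lambda$ be a subgradient of $J$ at $\epsilon$. Then $\psi(\lambda)=\lambda\epsilon-J(\epsilon)$. By convexity, and by (2) at the point $2\epsilon/(1+\epsilon)$,

$$J(\epsilon)/\epsilon\le\lambda\le8\epsilon/(1-\epsilon)^2.$$

It follows that

$$\log Ee^{\lambda n(\Delta-\epsilon)}\le H-nJ(\epsilon)+Cmk\log\left[\frac\ell{1-\epsilon}\left(1+\frac{n\epsilon^2}{mk}\right)\right].\tag{9}$$

Markov's inequality gives (3). For the last assertion of the theorem, take $\lambda=4\epsilon$ instead and use $\psi(\lambda)\le\lambda^2/8$. ∎

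### Proof of Theorem 2

It suffices to consider a sequence of triples $(k,m,n)$ with $k\to\infty$, $m\ge4$, and $\epsilon_n\to\epsilon_*\in[0,1]$. All limits below are along this sequence.

Suppose $\epsilon_*<1$, and use (9) at $\epsilon=\epsilon_n$. Since $n\epsilon_n^2\le H/2$ and $\kappa\ge m/4$, its right side is $O(mk\log\ell)=o(H)$. Also $\lambda n\ge H/\epsilon_n$. Hence

$$P\{\Delta\ge(1+t)\epsilon_n\}\le e^{-(t-o(1))H},\qquad t>0,\tag{10}$$

where the $o(1)$ does not depend on $t$, the rule, or the distribution. Integration gives the upper bounds for both moments. If $\epsilon_*=1$, they follow from $\Delta\le1$.

By Jensen's inequality, it remains to prove the lower bound for the first moment. We define a combinatorial design, show that it forces a large deviation, and then realize it with prototypes.

Fix $p\in(0,1)$. Take an alphabet $[b]$, a word length $T\ge1$, and a linearly ordered finite set $\Omega$ of *slots*, with $b\to\infty$ and $|\Omega|\to\infty$. A *configuration* $W$ assigns a word $W_\sigma\in[b]^T$ to each slot. It has $V=|\Omega|T$ letters.

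A *pair of length* $t\in[T]$ is $e=(\sigma,w)$ with $\sigma\in\Omega$ and $w\in[b]^t$. It is *true* if $W_\sigma$ begins with $w$. A *test of length* $t$ is a set $\tau$ of

$$g_t=\lceil b^t\log(1/p)\rceil$$

pairs of length $t$ with distinct slots, listed in the order of their slots. Put $\chi_\tau(W)=1$ if none of these pairs is true, and $\chi_\tau(W)=0$ otherwise.

A *design* is a probability distribution $\pi$ on tests with the following two properties. The error terms are uniform in $e$ and $t$.

**(A)** For some $c=1+o(1)$, every pair $e$ of length $t$ and every $i\in[g_t]$ satisfy
$$\pi\{\tau:e\text{ is the }i\text{th pair of }\tau\}\le c/(Vb^t).$$
All but a fraction $o(1)$ of the pairs of each length are *regular*, meaning that equality holds for every $i$.

**(B)** Every pair $e$ of length $t$ satisfies
$$\sum_{\tau,\tau'\ni e}\pi_\tau\pi_{\tau'}|\tau\cap\tau'|\le b^{t-1+o(1)}/V^2.$$

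Write $\bar\chi(W)=\sum_\tau\pi_\tau\chi_\tau(W)$. For independent tests $\tau_1,\tau_2,\dots$ with distribution $\pi$, let

$$z(n)=E\max_W\sum_{i=1}^n\big(\chi_{\tau_i}(W)-\bar\chi(W)\big).$$

*Lemma 3:* Let $\pi$ be a design. Suppose that $\epsilon>0$ varies with $\limsup\epsilon<1-p$ and $n\,\mathrm{kl}(p+\epsilon,p)\sim V\log b$. Then $z(n)\ge(1-o(1))n\epsilon$.

*Proof:* Put $q=p+\epsilon$, $\beta=\epsilon/(p(1-p))$, and $f(s)=1+\beta(s-p)$. Then $f(0)=(1-q)/(1-p)$ and $f(1)=q/p$. Thus $f$ is bounded above and bounded away from zero on $[0,1]$. Also, $n\epsilon^2$ has the same order as $V\log b$. By (A), $\sum_{\tau\ni e}\pi_\tau=O(1/V)$.

*Step 1: Variances.* Let $W$ be uniformly distributed. We use fact 2, obtaining $F_\sigma$ from $F$ by declaring all pairs at slot $\sigma$ false. For $F=\bar\chi$, this changes $F$ by $O(T/V)$, so $\operatorname{Var}\bar\chi=O(1/|\Omega|)$. Moreover, $E\chi_\tau=(1-b^{-t})^{g_t}\to p$ uniformly in $t$. Hence $\bar\chi\to p$ in probability.

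Next let $F=\sum_{\tau\ni e}\pi_\tau F_\tau$, where $F_\tau=O(n\epsilon^2)$ depends only on which pairs of $\tau$ are true. Two tests of length $t$ can both have a true pair at $\sigma$ only if they share that pair. In that case the event has probability $b^{-t}$. By (B),

$$\operatorname{Var}F\le O(n^2\epsilon^4)\,b^{-t}\sum_{\tau,\tau'\ni e}\pi_\tau\pi_{\tau'}|\tau\cap\tau'|\le b^{-1+o(1)}.\tag{11}$$

*Step 2: A planted model.* Given $W$, let $\mathbf N=(N_\tau)$ have independent Poisson entries with means $n\pi_\tau f(\chi_\tau(W))$. We show that $\mathbf N$ reveals almost all the information in $W$.

Fix $e=(\sigma,w)$ of length $t$, and condition on $W_\sigma$. For $\tau\ni e$, let $\chi'_\tau$ indicate that no pair of $\tau\setminus\{e\}$ is true. Let $a_\tau$ be its conditional expectation given the words in the slots before $\sigma$. Define

$$\Lambda_e=\prod_{\tau\ni e}\left(\frac{f(0)}{f(a_\tau)}\right)^{N_\tau}\exp(n\pi_\tau\beta a_\tau).$$

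Fix $\gamma\in(0,1)$, and *accept* $e$ if $\Lambda_e\ge b^{1-\gamma}$. This decision uses only $\mathbf N$ and the earlier words.

Suppose first that $e$ is true. Then

$$E(\log\Lambda_e\mid W)=n\sum_{\tau\ni e}\pi_\tau\varphi(a_\tau),\qquad\varphi(s)=\beta s-f(0)\log\frac{f(s)}{f(0)}.$$

Both $\varphi$ and $\varphi'$ are $O(\epsilon^2)$, and $\varphi(0)=0$. The variance of $\log\Lambda_e$ given $W$ is $O(n\epsilon^2/V)$. Together with (11), this gives $\operatorname{Var}\log\Lambda_e=O(\log b)$.

If $e$ is also regular, put $u=1-b^{-t}$. A Riemann sum with nodes $u^{g_t-i}$ gives

$$E\log\Lambda_e=\frac{cn}{Vb^t}\sum_{i=1}^{g_t}u^{i-1}\varphi(u^{g_t-i})=\frac nV\left(p\int_p^1\frac{\varphi(s)}{s^2}\,ds+o(\epsilon^2)\right).$$

An antiderivative of the integrand is $s^{-1}f(s)\log(f(s)/f(0))$. Therefore

$$p\int_p^1\frac{\varphi(s)}{s^2}\,ds=q\log f(1)+(1-q)\log f(0)=\mathrm{kl}(q,p).$$

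Thus $E\log\Lambda_e\sim\log b$. By Chebyshev's inequality, a true regular pair is accepted with probability $1-o(1)$.

Suppose now that $e$ is false. The Poisson generating function gives $E(\Lambda_e\mid W)=\exp F$, where

$$F=n\beta^2\sum_{\tau\ni e}\pi_\tau\frac{a_\tau(a_\tau-\chi'_\tau)}{f(a_\tau)}.$$

Here $EF=0$, so (11) gives $P\{F>1\}\le b^{-1+o(1)}$. On $\{F\le1\}$ we apply Markov's inequality given $W$. A false pair is therefore accepted with probability $O(b^{\gamma-1})$.

*Step 3: Relative entropy.* Order the letters of $W$ by slot and then by position. Let $Y$ be the $t$th letter of $W_\sigma$, and let $Y^-$ denote all preceding letters. The conditional mutual information $I(Y;\mathbf N\mid Y^-)$ is the relative entropy of the law of $(Y^-,\mathbf N,Y)$ with respect to that of $(Y^-,\mathbf N,Y')$, where $Y'$ is an independent uniform letter.

Append the last coordinate of such a triple to the first $t-1$ letters of $W_\sigma$. Consider the event that the resulting pair is accepted. Under the second law, its probability is at most $1/b+O(b^{\gamma-1})$. Under the first law, it has a probability $\alpha_Y$ whose average over the $V$ letters tends to one, by (A) and Step 2. The data processing inequality gives

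$$I(Y;\mathbf N\mid Y^-)\ge\alpha_Y(1-\gamma)\log b-O(1).$$

Sum over the letters. Since $\gamma$ is arbitrary, $I(W;\mathbf N)\ge(1-o(1))V\log b$.

Let $P_1$ be the law of $\mathbf N$ and $P_W$ its conditional law given $W$. Let $P_0$ be the law of independent Poisson variables with means $n\pi_\tau$. Since $E\chi_\tau\to p$ uniformly,

$$E\,\mathrm{KL}(P_W\|P_0)=n\sum_\tau\pi_\tau E\big[(f\log f-f+1)(\chi_\tau)\big]\sim n\,\mathrm{kl}(q,p).$$

Consequently,

$$\mathrm{KL}(P_1\|P_0)=E\,\mathrm{KL}(P_W\|P_0)-I(W;\mathbf N)=o(n\epsilon^2).\tag{12}$$

*Step 4: Removing the planted configuration.* Put

$$N=\sum_\tau N_\tau,\qquad Z=\max_{W'}\sum_\tau N_\tau\big(\chi_\tau(W')-\bar\chi(W')\big).$$

In the planted model, the choice $W'=W$ shows that

$$EZ\ge n\beta E[\bar\chi(1-\bar\chi)]\sim n\epsilon.$$

Given $W$, the total $N$ is Poisson with mean $nf(\bar\chi)$. Hence

$$E|N-n|\le O(\sqrt n)+n\beta E|\bar\chi-p|=o(n\epsilon).$$

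Condition on $N$ and list the sampled tests in random order. Under $P_0$ they are independent with law $\pi$. Changing or adding one test changes $Z$ by at most one. Apply fact 3 conditionally, and then use the Cauchy–Schwarz inequality and the chain rule for relative entropy. With (12), this yields

$$EZ\le Ez(N)+\sqrt{EN\cdot\mathrm{KL}(P_1\|P_0)/2}\le z(n)+E|N-n|+o(n\epsilon).$$

The lemma follows. ∎

*Lemma 4:* For fixed $p\in(0,1)$ and $m\ge4$, there is a design with $V\log b\sim H$ that has the following realization for large $k$. There are $k$ prototypes in $\mathbb R^m$. Some, called *anchors*, are fixed, and the others move with $W$. Each test $\tau$ has an anchor and a fixed point $X_\tau\in\mathbb R^m$. If $\chi_\tau(W)=1$, the unique prototype nearest to $X_\tau$ is the anchor of $\tau$. Otherwise, every nearest prototype is movable.

*Proof:* We use $k_0=k-\lceil k/\log k\rceil$ movable prototypes. Each carries the words of certain slots, and its position depends only on those words. Anchors that are not needed are placed far away.

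Write points of $\mathbb R^m$ as $(x,z)\in\mathbb R\times\mathbb R^{m-1}$. It suffices to find positions for the prototypes and, for each test, a function

$$Q_\tau(x,z)=x^2-2c_\tau x-2\langle c'_\tau,z\rangle+c''_\tau\tag{13}$$

with these properties:

- It vanishes at the anchor of $\tau$ and is positive at the other anchors.
- It is negative at a movable prototype that carries a true pair of $\tau$, and positive at every other movable prototype.

Indeed, move each prototype from $(x,z)$ to $(x,\eta z)$, and set $X_\tau=(c_\tau,c'_\tau/\eta)$. Their squared distance is $Q_\tau(x,z)+\eta^2\|z\|^2$ plus a term that does not depend on the prototype. There are finitely many tests and positions, so a small $\eta>0$ gives the conclusion.

*The design for $m\ge5$.* Here $\kappa\ge2$. Let $b=\lfloor\sqrt{\log k}\rfloor$, and let $T$ be the largest integer with $b^T\le k/7^b$. The slots are $(l,j)\in[\kappa]\times[k_0]$, in lexicographic order, and prototype $j$ carries the slots $(l,j)$. Then $V\log b=\kappa k_0T\log b\sim H$.

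Put $B_1=2$ and $B_l=3$ for $l\ge2$. Put $l'=2$ if $l=1$, and $l'=1$ otherwise. Let $k_1=k_0-6^bg_T$, so that $k_1\sim k$. Choose $l\in[\kappa]$, $t\in[T]$, $u\in[b]$, and $a\in[k_1]$ independently and uniformly. Then choose $w\in[b]^t$ uniformly. The test is

$$\tau=\{((l,a+i\delta),w):0\le i<g_t\},\qquad\delta=B_l^{\,b}B_{l'}^{\,u}\le6^b.$$

Given $u$, a specified pair of length $t$ has a specified rank in $\tau$ with probability at most $1/(\kappa Tb^tk_1)$. Equality holds if its slot $(l,j)$ has $6^bg_T<j\le k_1$. This proves (A).

The tests that contain $e$ and have a given value of $u$ have total probability $O(1/(bV))$. Two tests containing $e$, with values $u$ and $u'$, share at most $1+g_t2^{-|u-u'|}$ pairs. Summing over $u$ and $u'$ gives $O(b^{t-1}/V^2)$, which proves (B).

*Its realization.* For a string $v$ over $[b]$ of length $|v|\le b+T$, and for small $\varrho>0$, define

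$$y(v)=\sum_{i\le|v|}v_i\varrho^{2i},\qquad y^*(v)=y(v)+\varrho^{2|v|+1},\qquad\zeta_v(y)=\frac{y-y(v)}{\varrho^{2|v|+1}}.$$

The numbers $y(v)$ and $y^*(v)$ are all distinct for small $\varrho$, and $\zeta_v(y^*(v))=1$. At any other point of the form $y(\tilde v)$ or $y^*(\tilde v)$, comparison of the leading powers shows that, as $\varrho\to0$,

$$\zeta_v\to0\ \text{ if }\tilde v\text{ begins with }v,\qquad|\zeta_v|\to\infty\ \text{ otherwise}.\tag{14}$$

We describe a prototype by $(x,y_1,\dots,y_\kappa)$. Its position is $(x,y_1,y_1^2,\dots,y_\kappa,y_\kappa^2)$, with a zero appended if $m$ is even.

Let $S_l(j)$ be the string of the $b$ lowest digits of $j$ in base $B_l$, least significant first, with each digit increased by one. Movable prototype $j$ has

$$x=j,\qquad y_l=y\big(S_l(j)W_{(l,j)}\big),$$

where juxtaposition denotes concatenation.

For the test above, let $v=S_l(a)w$, and let $v'$ consist of the first $u$ symbols of $S_{l'}(a)$. Its anchor has $x=0$. It has $y_i=y^*(v)$ for every $i$ with $B_i=B_l$, and $y_i=y(v')$ for the other $i$. An anchor is determined by $B_l$, $v$, and $v'$. The number of anchors is therefore at most

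$$8\cdot6^bb^T\le8(6/7)^bk\le k-k_0$$

for large $k$.

Put $a'=a+(g_t-1)\delta$ and $A=(a-\tfrac12)(a'+\tfrac12)>0$. Define

$$Q_\tau=(x-a+\tfrac12)(x-a'-\tfrac12)+\zeta_{v'}(y_{l'})^2+\zeta_v(y_l)\big(\zeta_v(y_l)-1-A\big).$$

This has the form (13). By (14), its value at movable prototype $j$ tends to $+\infty$ unless $j\equiv a\pmod\delta$ and $W_{(l,j)}$ begins with $w$. In that case it tends to the first term, which is negative for $a\le j\le a'$ and positive for all other integers $j$.

At an anchor with $y_l=y^*(v)$, we have $Q_\tau=\zeta_{v'}(y_{l'})^2$. This is zero at the anchor of $\tau$ and positive at the other such anchors. At every remaining anchor, (14) gives $\liminf Q_\tau\ge A$. A sufficiently small $\varrho$ thus gives all the required signs.

*The design for $m=4$.* Take $T=1$, $\Omega=[k_0]$, $b=\lfloor k/\log k\rfloor$, $U=\lfloor b/\log k\rfloor$, and $g=g_1$. Then $V\log b\sim H$, and the pairs are the lattice points of $[k_0]\times[b]$. For $u\in[U]$, put

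$$q_u(x,y)=\alpha x^2+(y-s_ux)^2,\qquad\alpha=(4g)^{-2},\qquad s_u=u/g.$$

The ellipse $\{q_u<1/4\}$ has area greater than $3g$ and lies in $\{|x|<2g,\ |y|<2U+\tfrac12\}$. Any translate of it contains at most one lattice point in each column.

By averaging, the centers in $[0,1]^2$ for which the translated ellipse contains more than $g$ lattice points form a set of positive measure. Choose such a center $o_u$ for which $q_u(\cdot-o_u)$ is injective on $\mathbb Z^2$. This last condition excludes only countably many lines. Let $E_u$ consist of the $g$ lattice points where $q_u(\cdot-o_u)$ is smallest.

To form a test, choose $u$ uniformly and translate $E_u$ by a uniform integer vector in $(3g,k_0-3g]\times(3U,b-3U]$. Given $u$, a specified pair has a specified rank with probability at most $1/((k_0-6g)(b-6U))$. Equality holds for the pairs in $(6g,k_0-6g]\times(6U,b-6U]$. Since $g=o(k)$ and $U=o(b)$, this proves (A).

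The tests that contain $e$ and have a given $u$ have total probability $O(1/(UV))$. Comparing slopes shows that translates of $E_u$ and $E_{u'}$ share at most $1+2g/|u-u'|$ points when $u\ne u'$. They share at most $g$ points when $u=u'$. The sum in (B) is therefore

$$O\big((1+g\log U/U)/V^2\big)=O\big((\log k)^2/V^2\big),$$

which proves (B).

*Its realization.* Put movable prototype $j$ at $(x,y,xy,y^2)$, where $(x,y)=(j,W_j)$. All tests with the same $u$ share the anchor

$$\big(R,\ s_uR,\ s_uR^2,\ (s_u^2-\alpha)R^2\big),$$

where $R$ will be large. There are $U\le k-k_0$ anchors.

For each test, a translate of $q_u$ minus a suitable constant is negative on the test and positive at all other lattice points. Regard this polynomial as a function on $\mathbb R^4$ by treating $y$, $xy$, and $y^2$ as the last three coordinates. As $R\to\infty$ with $k$ fixed, its value at anchor $u'$ is

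$$(s_u-s_{u'})^2R^2+O(R).$$

A change of $O(1/R)$ in the coefficient of $x^2$ makes it vanish at anchor $u$. For large $R$, that coefficient remains positive, the function is positive at the other anchors, and its signs on $[k_0]\times[b]$ are unchanged. Dividing by the coefficient gives (13). ∎

We can now finish the proof of the theorem. Let $X=X_\tau$, where $\tau$ has distribution $\pi$. For linear rules, give each prototype its own class and let $\theta$ be the class of the anchor of $\tau$. For nearest neighbor rules, label the anchors $1$ and the movable prototypes $2$, and let $\theta=1$.

In both cases, the configuration $W$ decides correctly exactly when $\chi_\tau(W)=1$. The rule that selects $W$ to maximize $L_n-\hat L_n$ therefore satisfies

$$E(L_n-\hat L_n)=z(n)/n.$$

If $\epsilon_*=0$, take $p=1/2$. If $0<\epsilon_*<1$, take a $p$ minimizing $\mathrm{kl}(p+\epsilon_*,p)$. The minimum is interior, since this function tends to infinity as $p\downarrow0$ and its derivative tends to $+\infty$ as $p\uparrow1-\epsilon_*$. In both cases

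$$n\,\mathrm{kl}(p+\epsilon_n,p)\sim nJ(\epsilon_n)=H.$$

Lemmas 3 and 4 give $E\Delta\ge(1-o(1))\epsilon_n$.

If $\epsilon_*=1$, fix $\epsilon\in(0,1)$ and use the construction for the sample size $n'=\lceil H/J(\epsilon)\rceil$. Eventually $n'\ge n$. Averaging over subsamples of size $n$ shows that

$$z(n)/n\ge z(n')/n'\ge\epsilon-o(1).$$

Letting $\epsilon\uparrow1$ completes the lower bound.

Finally, if $n/(mk\log k)\to\infty$, then (2) gives $\epsilon_n^2\sim H/(2n)$. This proves (4). ∎

### Proof of Theorem 3

If $n\ge(1+\gamma)H/J(\epsilon)$, then $\epsilon_n\le J^{-1}(J(\epsilon)/(1+\gamma))<\epsilon$. The first assertion follows from (10).

If $n\le(1-\gamma)H/J(\epsilon)$, then $\epsilon_n\ge J^{-1}(J(\epsilon)/(1-\gamma))>\epsilon$. By Theorem 2, there are rules and distributions with $E\Delta\sim\epsilon_n$, and for these $E\Delta^2\le(1+o(1))\epsilon_n^2$. Hence $\Delta/\epsilon_n\to1$ in probability, which gives the second assertion. ∎

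## References

[1] L. P. Devroye and T. J. Wagner, "Distribution-free performance bounds with the resubstitution error estimate," *IEEE Trans. Inform. Theory*, vol. IT-25, pp. 208–210, 1979.

[2] A. Daniely and S. Shalev-Shwartz, "Optimal learners for multiclass problems," in *Proc. Conf. Learning Theory*, 2014; arXiv:1405.2420.

[3] M. Anthony, "Counting and covering in nearest-neighbour representations of Boolean functions," arXiv:2609.23094, 2026.

[4] M. Csikós, N. H. Mustafa, and A. Kupavskii, "Tight lower bounds on the VC-dimension of geometric set systems," *J. Mach. Learn. Res.*, vol. 20, pp. 1–8, 2019.

[5] M. Talagrand, "Sharper bounds for Gaussian and empirical processes," *Ann. Probab.*, vol. 22, pp. 28–76, 1994.

[6] D. Kalmanovich and A. Kontorovich, "The VC-dimension of vertex-bounded polytopes," arXiv:2612.18511, 2026.

[7] J. Pach and G. Tardos, "Tight lower bounds for the size of epsilon-nets," *J. Amer. Math. Soc.*, vol. 26, pp. 645–658, 2013.

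[8] A. Coja-Oghlan *et al.*, "Noisy group testing via spatial coupling," arXiv:2402.02895, 2024.

[9] J. Niles-Weed and I. Zadik, "It was 'all' for 'nothing': Sharp phase transitions for noiseless discrete channels," arXiv:2102.12422, 2021.

[10] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inform. Theory*, vol. IT-32, pp. 445–446, 1986.

[11] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, pp. 13–30, 1963.

[12] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford: Oxford Univ. Press, 2013.

[13] R. Seidel, "The upper bound theorem for polytopes: An easy proof of its asymptotic version," *Comput. Geom.*, vol. 5, pp. 115–116, 1995.

[14] K. L. Clarkson and P. W. Shor, "Applications of random sampling in computational geometry, II," *Discrete Comput. Geom.*, vol. 4, pp. 387–421, 1989.

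[15] L. Devroye, "Bounds for the uniform deviation of empirical measures," *J. Multivariate Anal.*, vol. 12, pp. 72–79, 1982.

[16] R. M. Dudley, "Central limit theorems for empirical measures," *Ann. Probab.*, vol. 6, pp. 899–929, 1978.
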